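\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ve}{\varepsilon}

\title{\bf The Dynamic Generalized Covariance Measure under Long Memory: Sharp Dependence Thresholds for Conditional Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many economic and environmental time series are both nonstationary and strongly persistent. The dynamic generalized covariance measure (dGCM) of Wieck-Sosa, Haddad and Ramdas tests conditional independence from one nonstationary realization, but its guarantee needs short memory. The dependence of each regression error on the input at lag $h$ must decay as $h^{-\beta}$ with $\beta>1$, and that of the error product with exponent above $3$. We prove that the same test is valid when both errors have long memory. For mutually exogenous errors with exponents $\beta_\ve,\beta_\xi>1/2$, it suffices that $\beta_\ve+\beta_\xi>3/2$, so a common exponent need only exceed $3/4$. Without mutual exogeneity, the exponent $3$ for the product can be lowered to $1$. Both thresholds are sharp among all tests with root-$n$ power, even when the regression functions are known. Our bound is non-asymptotic and contains the original guarantee as a special case. The main tools are a two-scale decomposition of the error products and a construction that hides a confounder in the long-range dependence.
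\end{abstract}

\section{Introduction}

A convenient way to test whether $X$ is independent of $Y$ given $Z$ is to regress both variables on $Z$ and ask whether the residuals are correlated. This is the generalized covariance measure (GCM) of \citet{SP}. They showed that some restriction of the null hypothesis is unavoidable, and that for iid data it is enough to estimate the two regression functions well.

\citet{WHR}, henceforth WHR, carried this approach over to a single realization of a nonstationary nonlinear process. Their main result, Theorem 3.1, gives uniform asymptotic Type I error control for the resulting dGCM test. It assumes short memory twice. The functional dependence measure \citep{Wu} of each error must be $O(h^{-\beta})$ with $\beta>1$, and that of the product of the errors must be $O(h^{-\beta_R})$ with $\beta_R>3$.

These conditions exclude fractionally integrated errors of every order $d\in(0,1/2)$, for which $\beta=1-d$. Such errors are standard in models of inflation, volatility and river flows. It is not evident that the test survives them. Its critical value is built from short windows of data, and block resampling can fail under long memory \citep{Lahiri}. In this paper we find the exact decay exponents at which the guarantee stops.

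\subsection{Related Work}

The closest work is WHR, whose calibration builds on \citet{Zhou} and \citet{MS}. Several tests have appeared since. \citet{ShiShah} give a GCM-type test of Granger causality in fixed dimension. Their oracle scores are martingale differences, and they assume weak dependence beyond windows of logarithmic length. \citet{Xie} give a self-normalized kernel test for stationary mixing sequences. \citet{Zhang} tests unconditional independence of high-dimensional nonstationary series under short-range dependence. These tests have strengths that the dGCM lacks, but their guarantees do not cover long-memory errors.

For stationary linear models, the sum of the two memory parameters is known to decide whether a sample cross-covariance converges at rate $n^{-1/2}$; see \citet{Robinson}, \citet{TC} and \citet{Chung}. The boundary $d_\ve+d_\xi=1/2$ of that literature is our boundary $\beta_\ve+\beta_\xi=3/2$. Unconditional independence tests for stationary series with long memory are given by \citet{Shao} and \citet{BD}, and \citet{ZZW} test Gaussian graphical models under long memory. We show that the classical boundary persists under nonlinearity, nonstationarity and black-box regression, and that in conditional testing it binds every test.

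\subsection{Our Contributions}

\begin{itemize}
\item Theorem~\ref{thm:main} bounds the Type I error of the dGCM test when $\beta_\ve+\beta_\xi>3/2$ and the errors are mutually exogenous. The test is therefore doubly robust with respect to memory: faster decay in one error compensates for slower decay in the other. The memory parameters need not be estimated.
\item The same theorem covers errors that are not mutually exogenous when $\beta_R>1$. It implies Theorem 3.1 of WHR over the whole range of dimensions allowed there (Corollary~\ref{cor:whr}).
\item Theorem~\ref{thm:nfl} shows that both thresholds are exact, including the boundary cases. At or beyond them, the size of the dGCM test can be arbitrarily close to one, and no other test combines uniform level with root-$n$ power.
\item We identify the regression rates that long memory demands. Sieve least squares attains them throughout the region $\beta_\ve+\beta_\xi>3/2$ when the regression functions are smooth enough, and the test keeps root-$n$ power there (Theorem~\ref{thm:sieve}).
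\end{itemize}

\paragraph*{Paper Outline.} Section~\ref{sec:test} recalls the test and explains the argument. Section~\ref{sec:main} states the assumptions and the main result. Section~\ref{sec:nfl} treats sharpness, and Section~\ref{sec:conc} concludes. In the supplement, Section~\ref{app:sieve} treats sieve regression, Section~\ref{app:proofs} proves the theorems, Section~\ref{app:lemmas} proves the auxiliary lemmas, and Section~\ref{app:disc} gives two complements.

\section{The Dynamic Generalized Covariance Measure}\label{sec:test}

\subsection{Setting and Notation}

We label the usable times $1,\dots,n$, where $n\ge3$; this is $T_n$ in WHR. We label the tested pairs of series, with their leads and lags, by $m=1,\dots,D$. Thus $X_t,Y_t\in\R^D$, the $m$-th pair is $(X_{t,m},Y_{t,m})$, and a series may occur in several pairs. The covariate $Z_t$ has any dimension. The null hypothesis is
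\begin{equation}\label{eq:null}
X_t\perp\!\!\!\perp Y_t\mid Z_t\qquad\text{for all }t=1,\dots,n.
\end{equation}
The distribution $P$ and the dimension $D$ may change with $n$. Products of vectors are coordinatewise. We write $|\cdot|_p$ for the $\ell_p$ norm and $|\cdot|_F$ for the Frobenius norm. Intervals are intervals of integers, and $x_I=(x_t)_{t\in I}$.

\subsection{Regression for Nonstationary Time Series}

Let $f_t(Z_t)=\E(X_t\mid Z_t)$ and $g_t(Z_t)=\E(Y_t\mid Z_t)$. The errors and their product are
\[
\ve_t=X_t-f_t(Z_t),\qquad \xi_t=Y_t-g_t(Z_t),\qquad R_t=\ve_t\xi_t.
\]
Given estimates $\hat f_t,\hat g_t$, put $w^f_t=f_t(Z_t)-\hat f_t(Z_t)$ and $w^g_t=g_t(Z_t)-\hat g_t(Z_t)$. The residual product is $\hat R_t=(\ve_t+w_t^f)(\xi_t+w_t^g)$. We measure accuracy by the time averages
\[
r_f^2=\max_m\frac1n\sum_{t=1}^n\E|w^f_{t,m}|^2,\quad
r_g^2=\max_m\frac1n\sum_{t=1}^n\E|w^g_{t,m}|^2,\quad
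r_{fg}=\max_m\frac1n\sum_{t=1}^n\E|w^f_{t,m}w^g_{t,m}|.
\]
These are assumed finite. Note that $r_{fg}\le r_fr_g$.

\subsection{Main Ideas and the Algorithm}

Fix $p\in[2,\infty]$ and a deterministic lag window $1\le L\le n/2$, and put $N=n-L+1$. Let $\mathsf g_t$ be iid standard normal variables, independent of everything else. Write $\PP^*$ and $\E^*$ for integration over these variables alone. Define
\[
S(x)=\max_{L\le s\le n}\Big|\frac1{\sqrt N}\sum_{t=L}^sx_t\Big|_p,\qquad
\breve R_t=\frac{\mathsf g_t}{\sqrt L}\sum_{r=t-L+1}^t\hat R_r,
\]
and $\hat q_v=\inf\{x:\PP^*(S(\breve R)\le x)\ge v\}$. The dGCM test with offset $\tau\ge0$ rejects when
\[
S(\hat R)>\hat q_{1-\alpha}+\tau .
\]
Algorithm 1 of WHR takes $\tau=0$ and computes the quantile by simulation. Their theorem concerns the critical value $\hat q_{1-\alpha+\nu_n}+\tau_n$ with two vanishing offsets.

To see why long memory can be tolerated, split each error into components with dependence ranges $1,2,4,\dots$. The component of $\ve$ with range $2^k$ has size $2^{k(1/2-\beta_\ve)}$. Multiply it by the component of $\xi$ with range $2^l$. The product has the longer of the two ranges. However, after conditioning on the inputs of the more persistent factor, the product is still centered and has the \emph{shorter} range. Its normalized partial sums are therefore of order
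\[
2^{\min(k,l)/2}\,2^{k(1/2-\beta_\ve)}\,2^{l(1/2-\beta_\xi)}.
\]
For exponents above $1/2$, this is summable in $(k,l)$ exactly when $\beta_\ve+\beta_\xi>3/2$. Lemma~\ref{lem:layers} makes the argument precise.

\section{Assumptions and the Main Theoretical Result}\label{sec:main}

\subsection{Error Processes}

We condition on a background $\sigma$-field $\cZ$. It may be trivial, as in WHR, or generated by the whole covariate path. All $\sigma$-fields are generated by random elements of Polish spaces, so regular conditional distributions exist. We write $\|x\|_q=\E(|x|^q\mid\cZ)^{1/q}$, and bounds on conditional moments are meant almost surely.

\begin{assumption}[Causal representations]\label{as:causal}
There are inputs $e_t=(\eta_t,\zeta_t)$, $-\infty<t\le n$, that are independent over $t$ given $\cZ$. The error $\ve_t$ is measurable with respect to $\cZ\vee\sigma(\eta_s:s\le t)$, and $\xi_t$ with respect to $\cZ\vee\sigma(\zeta_s:s\le t)$.
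\end{assumption}

The inputs $\eta_t$ and $\zeta_t$ may depend on each other. Their laws, and the maps from inputs to errors, may change arbitrarily with $t$.

\subsection{Predictions}

\begin{assumption}[Information used by the regressions]\label{as:pred}
There are $\sigma$-fields $\cF,\cG\supseteq\cZ$ with the following properties.
\begin{enumerate}
\item[(i)] Given $\cG$, the $\eta_t$ are independent and $\E(\ve_t\mid\cG)=0$. Given $\cF$, the $\zeta_t$ are independent and $\E(\xi_t\mid\cF)=0$.
\item[(ii)] Every $w_t^f$ is $\cF$-measurable and every $w_t^g$ is $\cG$-measurable.
\end{enumerate}
\end{assumption}

This follows from the corresponding assumptions of WHR; see Corollary~\ref{cor:whr}.

\subsection{Assumptions for Dependence}\label{sec:dep}

\begin{assumption}[Memory of the errors]\label{as:mem}
There are $\Theta<\infty$ and $\beta_\ve,\beta_\xi>1/2$ such that, for all $t,m$ and $h\ge0$,
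\begin{align}
\big\|\ve_{t,m}-\E(\ve_{t,m}\mid\cZ,\eta_{(t-h,t]})\big\|_8&\le\Theta(h\vee1)^{1/2-\beta_\ve},\label{eq:ned1}\\
\E\big[\{\ve_{t,m}-\E(\ve_{t,m}\mid\cG,\eta_{(t-h,t]})\}^2\mid\cG\big]^{1/2}&\le\Theta(h\vee1)^{1/2-\beta_\ve}.\label{eq:ned2}
\end{align}
The same bounds hold with $(\ve,\eta,\cG,\beta_\ve)$ replaced by $(\xi,\zeta,\cF,\beta_\xi)$.
\end{assumption}

For $h=0$ these are moment bounds. The exponents are on the scale of the functional dependence measure. Indeed, suppose that replacing the input at lag $j\ge1$ by an independent copy changes a variable by $O(j^{-\beta})$ in $L^q$, where $q\ge2$. The conditional expectations of that variable given its last $h$ inputs form a martingale in $h$, with increments $O(h^{-\beta})$ in $L^q$. By Burkholder's inequality, the distance of this martingale from its limit is at most
\begin{equation}\label{eq:fdm}
C\Big(\sum_{j\ge h}j^{-2\beta}\Big)^{1/2}\le C'h^{1/2-\beta}.
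\end{equation}

\begin{assumption}[Joint behavior]\label{as:joint}
One of the following holds.
\begin{enumerate}
\item[(E)] \emph{Mutual exogeneity.} All $\eta_t$ are $\cF$-measurable, all $\zeta_t$ are $\cG$-measurable, and $\beta_\ve+\beta_\xi>3/2$. In this case fix $0<\kappa<(\beta_\ve\wedge1)+(\beta_\xi\wedge1)-3/2$.
\item[(S)] \emph{Short-memory products.} We have $\E(R_t\mid\cZ)=0$, and for some $\beta_R>1$ and all $t,m$ and $h\ge1$,
\[
\big\|R_{t,m}-\E(R_{t,m}\mid\cZ,e_{(t-h,t]})\big\|_4\le\Theta h^{1/2-\beta_R}.
\]
In this case fix $0<\kappa<(\beta_R\wedge2)-1$.
\end{enumerate}
\end{assumption}

Under (E), each error has mean zero given all inputs of the other error. The null hypothesis enters the proofs only through the centering conditions above.

\begin{example}
Let $D=1$ and let $Z$ be any process. Let $\eta,\zeta$ be centered iid sequences with eight moments, independent of each other and of $Z$. Put
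\[
\ve_t=\sum_{h\ge0}a_{t,h}(Z_t)\eta_{t-h},\qquad \xi_t=\sum_{h\ge0}b_{t,h}(Z_t)\zeta_{t-h},
\]
where $|a_{t,h}|\le C(h\vee1)^{d_\ve-1}$ and $|b_{t,h}|\le C(h\vee1)^{d_\xi-1}$ with $d_\ve,d_\xi\ge0$ and $d_\ve+d_\xi<1/2$. Fit $\hat f$ to the whole sample of $(X,Z)$ and $\hat g$ to that of $(Y,Z)$. Then all four assumptions hold, in case (E), with $\cZ=\sigma(Z)$, $\cF=\sigma(Z,\eta)$ and $\cG=\sigma(Z,\zeta)$. In general none of $\ve$, $\xi$ and $R$ has a summable functional dependence measure.
\end{example}

\subsection{Main Theoretical Result}

Put $\mu_\ve=\sum_{h=1}^nh^{-\beta_\ve}$ and $\mu_\xi=\sum_{h=1}^nh^{-\beta_\xi}$. For $\tau\in(0,1]$ define
\begin{equation}\label{eq:Delta}
\Delta_n=\frac{D^{3/2}\log n}{\tau^2L^{\kappa}}
+\frac{D^{5/2}\log^2n}{\tau^3}\sqrt{\frac Ln}
+\frac{D\sqrt n\,r_{fg}+\sqrt D\,(\mu_\xi r_f+\mu_\ve r_g)}{\tau}.
\end{equation}
Also let $\sigma_n=\max_m\|N^{-1/2}\sum_{t=L}^nR_{t,m}\|_2$.

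\begin{theorem}\label{thm:main}
Let $\mathcal P_n$ be collections of distributions that satisfy Assumptions~\ref{as:causal}--\ref{as:joint}, with $\Theta$, $\kappa$ and the decay exponents fixed. Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $\Theta$, $\kappa$ and the exponents, such that for every $n$, $P\in\mathcal P_n$ and $\tau\in(0,1]$,
\[
\PP\big(S(\hat R)>\hat q_{1-\alpha}+\tau\big)\le\alpha+C\sqrt{\Delta_n},\qquad
\PP\big(S(\hat R)\ge\hat q_{1-\alpha}-\tau\big)\ge\alpha-C\sqrt{\Delta_n}.
\]
\item[(b)] Suppose that $\sup_{\mathcal P_n}\Delta_n\to0$ for some $\tau=\tau_n$ with $D\tau_n\to0$, and that $\inf_{\mathcal P_n}\PP(\sigma_n\ge c)\to1$ for some $c>0$. Then
\[
\sup_{P\in\mathcal P_n}\big|\PP\big(S(\hat R)>\hat q_{1-\alpha}\big)-\alpha\big|\to0.
\]
\end{enumerate}
\end{theorem}

Take $D$ fixed and $L\asymp n^{a}$ with any $a\in(0,1)$. Then $\Delta_n\to0$ for a slowly vanishing $\tau_n$ as soon as
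\begin{equation}\label{eq:rates}
\sqrt n\,r_{fg}\to0,\qquad\mu_\xi r_f\to0,\qquad\mu_\ve r_g\to0.
\end{equation}
Under short memory $\mu_\ve$ and $\mu_\xi$ are bounded, and these are the usual GCM conditions. Long memory in one error raises the accuracy required of the \emph{other} regression. Section~\ref{app:rates} shows that this effect is real.

The next result compares Theorem~\ref{thm:main} with the original guarantee. Assumption 3.5 of WHR has two parts. The first bounds the errors and their $L^\infty$ dependence measures, with exponent $\bar\beta^\infty$. The second concerns the products, with exponent $\bar\beta^R>3$.

\begin{corol}\label{cor:whr}
Suppose that \eqref{eq:null} and Assumptions 3.1--3.4 of WHR hold, and that the first part of their Assumption 3.5 holds with some $\bar\beta^\infty>1/2$. Let $\cF$ and $\cG$ be generated by all inputs of the predictions from $\hat f$ and $\hat g$, respectively. Then Assumptions~\ref{as:causal}--\ref{as:mem} above hold with $\cZ$ trivial and $\beta_\ve=\beta_\xi=\bar\beta^\infty$. Moreover:
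\begin{enumerate}
\item[(i)] If $\bar\beta^\infty>3/4$, the inputs of $\ve$ are $\cF$-measurable, and those of $\xi$ are $\cG$-measurable, then (E) holds.
\item[(ii)] If $\bar\beta^\infty>1$, then (S) holds with $\beta_R=\bar\beta^\infty$.
\item[(iii)] Under all hypotheses of Theorem 3.1 of WHR, (S) holds with $\kappa=3/4$, and $\Delta_n\to0$ uniformly for their $\tau_n$. Their conclusion follows, even with $\nu_n$ deleted from the critical value.
\end{enumerate}
\end{corol}

The measurability in (i) is the usual situation when each regression is fitted to the sample being tested. Parts (i) and (ii) use neither the condition on $\bar\beta^R$ nor the total variation condition of WHR.

\section{No-Free-Lunch Beyond the Thresholds}\label{sec:nfl}

We now remove every difficulty except memory. In this section $D=1$, the $Z_t$ are iid uniform on $[0,1]$, $|X_t|,|Y_t|\le2$, and both regression functions are known to be zero. Fix exponents above $1/2$. Let $\cN(\Theta)$ be either of the following classes of strictly stationary null distributions, with the associated number $\gamma$.
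\begin{itemize}
\item \emph{Class E}, with $\gamma=\beta_\ve+\beta_\xi-1$. Here $X_t=G(Z_t,\eta_t,\eta_{t-1},\dots)$ and $Y_t=G'(Z_t,\zeta_t,\zeta_{t-1},\dots)$, where $Z,\eta,\zeta$ are independent iid sequences. Changing the input at lag $h\ge1$ moves $G$ by at most $\Theta h^{-\beta_\ve}$ and $G'$ by at most $\Theta h^{-\beta_\xi}$.
\item \emph{Class S}, with $\gamma=\beta_R-1/2$. Here $(X_t,Y_t)=G(\eta_t,\eta_{t-1},\dots)$ for an iid sequence $\eta$ independent of $Z$, and $X_t\perp\!\!\!\perp Y_t$. Changing the input at lag $h\ge1$ moves each coordinate by at most $\Theta h^{-\beta_R}$.
\end{itemize}
Take $\hat f=\hat g=0$ and $\cZ=\sigma(Z)$. For class E take $\cF=\sigma(Z,\eta)$ and $\cG=\sigma(Z,\zeta)$. For class S take $\zeta=\eta$ and $\cF=\cG=\cZ$. By \eqref{eq:fdm}, either class satisfies the assumptions of Theorem~\ref{thm:main}, with a larger constant, whenever $\gamma>1/2$.

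Let $\cA(\rho)$ be the set of alternatives under which the pairs $(X_t,Y_t)$ are iid, centered, bounded by $2$ in each coordinate and independent of $Z$, with $|\E X_tY_t|\ge\rho$. A test is a measurable function of the $n$ observations with values in $[0,1]$.

\begin{theorem}\label{thm:nfl}
The following hold for either class.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is $K<\infty$ with this property. If $c>0$, $\Theta\ge K(c\vee\sqrt c)$ and $n$ is large enough, then every test $\varphi$ satisfies
\[
\inf_{Q\in\cA(cn^{-\gamma})}\E_Q\varphi\le\sup_{P\in\cN(\Theta)}\E_P\varphi+\epsilon.
\]
\item[(b)] Let $\varphi_n$ be the dGCM test with $\hat f=\hat g=0$, any $L=o(n)$ and any $\tau\in[0,1]$. Then
\[
\liminf_{n\to\infty}\inf_{Q\in\cA(cn^{-1/2})}\E_Q\varphi_n\ge1-\frac{13}{\alpha c}.
\]
If $\gamma\le1/2$, then $\lim_{\Theta\to\infty}\liminf_{n\to\infty}\sup_{P\in\cN(\Theta)}\E_P\varphi_n=1$.
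\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:nfl} show that three statements are equivalent:
\begin{enumerate}
\item $\gamma>1/2$. That is, $\beta_\ve+\beta_\xi>3/2$ for class E, and $\beta_R>1$ for class S.
\item The dGCM test with $L=\lfloor n^{1/3}\rfloor$ and $\tau=1/\log n$ has uniform asymptotic level $\alpha$ on $\cN(\Theta)$ for every $\Theta$.
\item Some sequence of tests has uniform asymptotic level $\alpha$ on $\cN(\Theta)$ for every $\Theta$, and has limiting worst-case power above $\alpha$ on $\cA(cn^{-1/2})$ for some $c$.
\end{enumerate}
Class S with exponent in $(3/4,1]$ also shows that the measurability conditions in (E) cannot be dropped.

\section{Conclusion}\label{sec:conc}

On the polynomial scale, the dGCM test tolerates as much temporal dependence as any test with root-$n$ power can. Some limitations remain. Near the thresholds $\kappa$ is small, so our bound decays slowly and permits only a small power of $n$ as the dimension. As in the theorem of WHR, the lag window is deterministic. Finally, the least favorable distributions in class E have conditional autocovariances that vary roughly with the covariate. We do not know how far a different test could go if these were assumed smooth.

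\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENT}\end{center}

\section{dGCM Test with Sieve Time-Varying Regression}\label{app:sieve}

Let $\psi_1,\dots,\psi_K$ be fixed functions of rescaled time and the covariate. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the span of the vectors $(\psi_k(t/n,Z_t))_{t\le n}$. The fitted values are $\Pi X_{\cdot,m}$ and $\Pi Y_{\cdot,m}$.

\begin{theorem}\label{thm:sieve}
Suppose Assumptions~\ref{as:causal}, \ref{as:pred}(i), \ref{as:mem} and~\ref{as:joint}(E) hold, and that $Z$ is measurable with respect to both $\cF$ and $\cG$. Suppose each coordinate of $f_t(z)$ and $g_t(z)$ is within $C_0\sqrt{K/n}$, uniformly in $(t,z)$, of a linear combination of the $\psi_k(t/n,z)$.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:pred}(ii) holds, and the last term of \eqref{eq:Delta} is at most $CDKn^{-\kappa}/\tau$. Here $C$ also depends on $C_0$.
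\item[(b)] Let $D=1$, $K=o(n^\kappa)$, $L=o(n)$ and $\tau\le1$. Suppose $\PP(N^{-1}\sum_{t=L}^n\ve_t^2\ge c)\to1$ for some $c>0$. If $\sqrt n|\theta_n|\to\infty$, then the test applied to $(X_t,\,Y_t+\theta_nX_t,\,Z_t)$ rejects with probability tending to one.
\end{enumerate}
\end{theorem}

For example, suppose the regression functions are $s$-H\"older in $(t/n,z)\in[0,1]^k$. Piecewise polynomials give the required approximation with $K\asymp n^{k/(2s+k)}$. For fixed $D$, the test is then valid whenever $k/(2s+k)<\kappa$. As $\kappa$ approaches $1/2$, this becomes the familiar condition $s>k/2$ for iid data.

\section{Proofs of Main Theoretical Results}\label{app:proofs}

The constant $C$ may change from line to line. For a real process $x$ and an interval $I$, put
\[
\|x\|_{I,q}=\Big\|\max_{s\in I}\Big|\sum_{t\in I,\,t\le s}x_t\Big|\Big\|_q.
\]
For a vector process $x$, put $\bar x_t=\sum_{r=t-L+1}^tx_r$ and define two seminorms by
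\[
A(x)=\max_{L\le s\le n}\Big|\frac1{\sqrt N}\sum_{t=L}^sx_t\Big|_2,\qquad
B(x)^2=\frac1{NL}\sum_{t=L}^n|\bar x_t|_2^2.
\]
Let $S^*(x)=S\big((\mathsf g_t\bar x_t/\sqrt L)_t\big)$, so that $S(\breve R)=S^*(\hat R)$. Since $p\ge2$, the triangle inequality and Doob's inequality give
\begin{equation}\label{eq:pert}
|S(x)-S(y)|\le A(x-y),\qquad \E^*|S^*(x)-S^*(y)|\le2B(x-y).
\end{equation}
Taking $y=0$ and using Markov's inequality,
\begin{equation}\label{eq:qB}
\hat q_{1-\alpha}\le2B(\hat R)/\alpha.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $\Delta_n\le1$. Put $\delta=\tau/5$. Let $R=\sum_jV_j$ be the decomposition of Lemma~\ref{lem:layers}, let $J=\lfloor\log_2L\rfloor$, and put $U=\sum_{j\le J}V_j$. Given $\cZ$, the vector $U_t$ is a centered function of $e_{(t-L,t]}$. For all intervals $I$ and all $m$, the lemma gives
\begin{equation}\label{eq:U}
\|U_{\cdot,m}\|_{I,4}\le C|I|^{1/2},\qquad \|(R-U)_{\cdot,m}\|_{I,4}\le C|I|^{1/2}L^{-\kappa}.
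\end{equation}

\textbf{Step 1 (Bias Terms):} Write
\[
\hat R-U=(R-U)+w^g\ve+w^f\xi+w^fw^g.
\]
Summing \eqref{eq:U} over coordinates gives $\E(A^2+B^2)(R-U)\le CDL^{-2\kappa}$.

Apply Lemma~\ref{lem:weights} to $[L,n]$ and to each window $(t-L,t]$. Each time lies in at most $L$ windows, and $N\ge n/2$. Hence
\[
\E(A^2+B^2)(w^g\ve)\le CD\mu_\ve^2r_g^2,\qquad \E(A^2+B^2)(w^f\xi)\le CD\mu_\xi^2r_f^2.
\]

For any $x$ we have $\sum_t|\bar x_t|_2^2\le\max_t|\bar x_t|_2\sum_t|\bar x_t|_2\le L(\sum_t|x_t|_2)^2$. Therefore
\begin{equation}\label{eq:l1}
A(x)\vee B(x)\le N^{-1/2}\sum_{t=1}^n|x_t|_2,
\end{equation}
and $\E(A+B)(w^fw^g)\le CD\sqrt n\,r_{fg}$. Collecting the four terms,
\begin{equation}\label{eq:bias}
\E(A+B)(\hat R-U)\le C\big\{\sqrt D\,(L^{-\kappa}+\mu_\xi r_f+\mu_\ve r_g)+D\sqrt n\,r_{fg}\big\}\le C\tau\Delta_n.
\end{equation}

\textbf{Step 2 (Gaussian Approximation):} In Steps 2 and 3 we work under the conditional law given $\cZ$, so the inputs are independent. We use Slepian--Stein interpolation, in the manner of \citet{CCK} and \citet{ZC}.

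Let $W=(N^{-1/2}\sum_{t=L}^sU_t)_{L\le s\le n}$. Let $\Sigma=(\Sigma_{s,s'})$ be its covariance, written in $D\times D$ blocks, and let $G\sim\cN(0,\Sigma)$ be independent of $W$. For a path $y$, put $|y|_*=\max_s|y_s|_2$. Let $H=H_x$, $K_2$ and $K_3$ be as in Lemma~\ref{lem:smooth}. We claim that
\begin{equation}\label{eq:ga}
|\E H(W)-\E H(G)|\le CK_3D^{3/2}\sqrt{L/n}.
\end{equation}

Write $W=\sum_iW_i$, where $W_i$ is the path built from the terms with $iL\le t<(i+1)L$. There are at most $n/L$ such blocks. Blocks whose indices differ by at least two use disjoint inputs. By \eqref{eq:U} and Minkowski's inequality,
\begin{equation}\label{eq:block}
\big\||W_i|_*\big\|_4\le C\sqrt{DL/n}.
\end{equation}
Put $W_i'=\sum_{|j-i|\le1}W_j$ and $W_i''=\sum_{|j-i|\le2}W_j$. Then $W_i$ is independent of $W-W_i'$, the pair $(W_i,W_i')$ is independent of $W-W_i''$, and $\Sigma=\sum_i\E(W_i\otimes W_i')$.

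For $\theta\in(0,1)$ let $h(w)=\E H(\sqrt\theta\,w+\sqrt{1-\theta}\,G)$. Gaussian integration by parts gives
\[
\frac{d}{d\theta}\E H(\sqrt\theta\,W+\sqrt{1-\theta}\,G)
=\frac1{2\theta}\sum_i\Big\{\E\nabla h(W)[W_i]-\big\langle\E\nabla^2h(W),\E(W_i\otimes W_i')\big\rangle\Big\}.
\]
The third derivative of $h$ is bounded by $C\theta^{3/2}K_3$ with respect to $|\cdot|_*$. Since $\E\nabla h(W-W_i')[W_i]=0$, Taylor's formula gives
\[
\big|\E\nabla h(W)[W_i]-\E\nabla^2h(W-W_i'')[W_i,W_i']\big|
\le C\theta^{3/2}K_3\,\E\big\{|W_i|_*|W_i'|_*(|W_i'|_*+|W_i''|_*)\big\}.
\]
By independence, the second expectation on the left equals $\langle\E\nabla^2h(W-W_i''),\E(W_i\otimes W_i')\rangle$. Replacing $W-W_i''$ by $W$ in this expression costs at most $C\theta^{3/2}K_3\,\E|W_i''|_*\,\E(|W_i|_*|W_i'|_*)$. By \eqref{eq:block} and H\"older's inequality, each term in braces is therefore at most $C\theta^{3/2}K_3(DL/n)^{3/2}$ in absolute value. Summing over $i$ and integrating over $\theta$ proves \eqref{eq:ga}.

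\textbf{Step 3 (Covariance Approximation):} Under $\PP^*$, the path $G^*=\big((NL)^{-1/2}\sum_{t=L}^s\mathsf g_t\bar U_t\big)_s$ is centered Gaussian. Its covariance blocks are $Q_{s\wedge s'}$, where $Q_s=(NL)^{-1}\sum_{t=L}^s\bar U_t\bar U_t^\top$. Put $\Xi=\max_{s,s'}|Q_{s\wedge s'}-\Sigma_{s,s'}|_F$. Interpolating between the two Gaussian laws and using Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:gc}
|\E^*H(G^*)-\E H(G)|\le\frac{\Xi}{2}\sup_y\sum_{s,s'}|\nabla_s\nabla_{s'}H(y)|_F\le CK_2\Xi.
\end{equation}
We claim that
\begin{equation}\label{eq:Xi}
\|\Xi\|_2\le CD\big(L^{-\kappa}+\sqrt{L/n}\big).
\end{equation}
It suffices to prove the bound without the factor $D$ for each entry $(m,m')$. We fix such an entry.

\textbf{Step 3.1:} The variable $\bar U_{t,m}\bar U_{t,m'}$ is a function of $e_{(t-2L,t]}$. By \eqref{eq:U}, its $L^2$ norm is at most $CL$. After centering, Lemma~\ref{lem:range} gives
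\[
\Big\|\max_s|(Q_s-\E Q_s)_{m,m'}|\Big\|_2\le\frac{C\sqrt{2L}\,\sqrt N\,L}{NL}\le C\sqrt{L/n}.
\]

\textbf{Step 3.2:} Write $U_m(I)=\sum_{t\in I}U_{t,m}$, and define $V_{j,m}(I)$ likewise. Let the interval $I$ lie to the left of a disjoint interval $I'$. The vectors $V_{j,t}$ and $V_{j',t'}$ are centered, and they are independent when $|t-t'|\ge2^{j\vee j'}$. In $\E V_{j,m}(I)V_{j',m'}(I')$ we may therefore keep only the last $2^{j\vee j'}$ points of $I$ and the first $2^{j\vee j'}$ points of $I'$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:layers} then give, since $0<\kappa<1$,
\begin{equation}\label{eq:cross}
|\E U_m(I)U_{m'}(I')|\le C\sum_{j,j'\le J}2^{j\vee j'}2^{-\kappa(j+j')}\le CL^{1-\kappa}.
\end{equation}
The same holds with $m$ and $m'$ exchanged.

Put $c(I)=\E U_m(I)U_{m'}(I)$. Then $|c(I)|\le C|I|$. By \eqref{eq:cross}, $c$ is additive over two adjacent intervals up to an error $CL^{1-\kappa}$, and
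\[
N(\Sigma_{s,s'})_{m,m'}=c([L,s\wedge s'])+O(L^{1-\kappa}).
\]
On the other hand,
\[
N\,\E(Q_s)_{m,m'}=\frac1L\sum_{r=0}^{L-1}\ \sum_{L\le t\le s,\ t\equiv r\ (\mathrm{mod}\ L)}c((t-L,t]).
\]
For fixed $r$, the inner sum runs over at most $n/L$ adjacent windows. Their union is a possibly empty interval that differs from $[L,s]$ by at most $L$ points at each end. So the inner sum equals $c([L,s])+O(nL^{-\kappa}+L)$. It follows that
\[
\max_{s,s'}|(\E Q_{s\wedge s'}-\Sigma_{s,s'})_{m,m'}|\le C(L^{-\kappa}+L/n).
\]
With Step 3.1, this proves \eqref{eq:Xi}.

\textbf{Step 4 (Quantiles):} We return to the unconditional law. With $C$ large enough for \eqref{eq:ga} and \eqref{eq:gc}, put
\[
\mathcal E=CK_3D^{3/2}\sqrt{L/n}+CK_2\Xi+2B(\hat R-U)/\delta.
\]
We have $K_2\le C\tau^{-2}\sqrt D\log n$ and $K_3\le C\tau^{-3}D\log^2n$. Hence \eqref{eq:bias} and \eqref{eq:Xi} give $\E\mathcal E\le C\Delta_n$.

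Let $F^*(x)=\PP^*(S^*(\hat R)\le x)$ and $F_0(x)=\PP(S(U)\le x\mid\cZ)$. By \eqref{eq:pert}, Markov's inequality and Lemma~\ref{lem:smooth},
\begin{align*}
1-F^*(x)&\le\E^*H_{x-2\delta}(G^*)+2B(\hat R-U)/\delta\\
&\le\E\{H_{x-2\delta}(W)\mid\cZ\}+\mathcal E\le1-F_0(x-4\delta)+\mathcal E.
\end{align*}
The same argument with $H_{x+3\delta}$ gives the opposite bound. Thus, for all $x$,
\begin{equation}\label{eq:levy}
F_0(x-4\delta)-\mathcal E\le F^*(x)\le F_0(x+4\delta)+\mathcal E.
\end{equation}

Let $u=\sqrt{\Delta_n}$, and let $q^0_v$ be the $\cZ$-measurable $v$-quantile of $F_0$. By Markov's inequality, the event $\{\mathcal E\le u,\ A(\hat R-U)\le\delta\}$ has probability at least $1-Cu$. On this event, $|S(\hat R)-S(U)|\le\delta$.

If $\alpha+u<1$, then on this event \eqref{eq:levy} gives $\hat q_{1-\alpha}+4\delta\ge q^0_{1-\alpha-u}$. So $S(\hat R)>\hat q_{1-\alpha}+5\delta$ implies $S(U)>q^0_{1-\alpha-u}$, which has probability at most $\alpha+u$.

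If $u<\alpha$, then likewise $\hat q_{1-\alpha}\le q^0_{1-\alpha+u}+4\delta$. So $S(U)\ge q^0_{1-\alpha+u}$, which has probability at least $\alpha-u$, implies $S(\hat R)\ge\hat q_{1-\alpha}-5\delta$.

In the remaining cases the corresponding inequality is trivial. This proves (a).

\textbf{Step 5 (Exact Size):} Let $\hat\sigma=\max_mB(\hat R_{\cdot,m})$. This is the largest coordinate standard deviation of $N^{-1/2}\sum_t\breve R_t$ under $\PP^*$. Since $B(U_{\cdot,m})^2=(Q_n)_{m,m}$, \eqref{eq:U} gives
\[
|\hat\sigma-\sigma_n|\le B(\hat R-U)+\Xi^{1/2}+CL^{-\kappa}.
\]
The right side tends to zero in mean, uniformly over $\mathcal P_n$. So $\hat\sigma\ge c/2$ with probability tending to one uniformly. Fix $0<u<\alpha\wedge(1-\alpha)$. On that event and for large $n$, Lemma~\ref{lem:spacing} and $D\tau_n\to0$ give
\[
\hat q_{1-\alpha-u}+\tau_n<\hat q_{1-\alpha}<\hat q_{1-\alpha+u}-\tau_n.
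\]
Apply part (a) at the levels $\alpha+u$ and $\alpha-u$. The rejection probability is within $u+o(1)$ of $\alpha$, uniformly. Letting $u\downarrow0$ proves (b).

\subsection{Proof of Corollary~\ref{cor:whr}}

Let $\eta_t$ and $\zeta_t$ be the input vectors of the two error processes in WHR. The pairs $(\eta_t,\zeta_t)$ are iid, so Assumption~\ref{as:causal} holds. We treat $\ve$; the argument for $\xi$ is symmetric.

Let $\cG_t$ be generated by the inputs $\cH_t^{\hat g}$ of the predictions from $\hat g$ at time $t$. These $\sigma$-fields increase, $\cG=\cG_n$, and $w_t^g$ is $\cG_t$-measurable. Assumption 3.4 of WHR states that $\E(\ve_t\mid\cG_t)=0$. With $t'=n$, it also states that
\begin{equation}\label{eq:ci}
\eta_{t-h}\perp\!\!\!\perp\big(\cG,(\eta_s)_{s\ne t-h}\big)\ \big|\ \big(\cG_t,\eta_{(t-h,t]}\big),\qquad h\ge0.
\end{equation}
The chain rule for conditional independence gives $(\eta_s)_{s\le t}\perp\!\!\!\perp\cG\mid\cG_t$. Hence
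\[
M_h:=\E(\ve_{t,m}\mid\cG,\eta_{(t-h,t]})=\E(\ve_{t,m}\mid\cG_t,\eta_{(t-h,t]}),
\]
and in particular $M_0=0$.

Now take $t=n$ in \eqref{eq:ci}. If $\eta_{(n-h,n]}$ is independent of the earlier inputs given $\cG$, then \eqref{eq:ci} and the chain rule give the same for $\eta_{(n-h-1,n]}$. By induction, the $\eta_s$ are independent given $\cG$. This proves Assumption~\ref{as:pred}.

Write $\beta=\bar\beta^\infty$. The errors are bounded and their dependence measure is $O(h^{-\beta})$, so \eqref{eq:fdm} gives \eqref{eq:ned1}.

For \eqref{eq:ned2}, let $\mathcal K=\cG_t\vee\sigma(\eta_{(t-h,t]})$. Let $\ve'$ be $\ve_{t,m}$ with $\eta_{t-h}$ replaced by a $\mathcal K$-conditionally iid copy. The conditional dependence measure of WHR bounds $|\ve_{t,m}-\ve'|$ by $C(h\vee1)^{-\beta}$ almost surely. By \eqref{eq:ci} and the construction of the copy, $\eta_{t-h}$, its copy and the earlier inputs are independent given $\mathcal K$. Thus $\E(\ve'\mid\mathcal K,\eta_{t-h})=M_h$, and
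\[
|M_{h+1}-M_h|=|\E(\ve_{t,m}-\ve'\mid\mathcal K,\eta_{t-h})|\le C(h\vee1)^{-\beta}.
\]
These increments are orthogonal given $\cG$, and $M_h\to\ve_{t,m}$. This gives \eqref{eq:ned2}.

Part (i) is now immediate. For (ii), the null hypothesis gives $\E R_t=0$. By \eqref{eq:ned1} and H\"older's inequality, $R_{t,m}$ is within $Ch^{1/2-\beta}$ in $L^4$ of a function of $e_{(t-h,t]}$. It is then within twice that distance of its conditional expectation given $e_{(t-h,t]}$.

For (iii), the second part of their Assumption 3.5 and \eqref{eq:fdm} give (S) with $\beta_R>3$. So $\kappa=3/4$ is admissible. Their offset condition, together with $\nu_n\to0$, implies
\[
\frac{D\log n}{\tau_n^2L^{1/2}}\to0,\qquad \frac{D^{5/4}\log n}{\tau_n^2}\Big(\frac Ln\Big)^{1/4}\to0.
\]
The first quantity raised to the power $3/2$ dominates the first term of \eqref{eq:Delta}. The square of the second dominates the second term. Their rate conditions give, uniformly,
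\[
r_{fg}=o(n^{-1/2}\tau_n^7D^{-3/2}),\qquad r_f\vee r_g=o(\tau_n^7D^{-5/2}).
\]
Since $\bar\beta^\infty>1$, the sums $\mu_\ve$ and $\mu_\xi$ are bounded, so the third term vanishes as well. Finally, $\hat q_{1-\alpha+\nu_n}\ge\hat q_{1-\alpha}$, and their conclusion follows from Theorem~\ref{thm:main}(a).

\subsection{Proof of Theorem~\ref{thm:nfl}}

\textbf{Step 1 (A Persistent Sign):} Fix an integer $M$ with $10M^{-1/4}\le\epsilon/2$. For iid fair signs $\omega_t$, let $\Omega_t=n^{-1/2}\sum_{j=0}^{Mn-1}\omega_{t-j}$. Let $u_t$ be $\Omega_t$ truncated to $[-1,1]$. The process $u$ is stationary and symmetric. Changing the input at lag $h$ moves $u_t$ by at most $2n^{-1/2}$ if $h<Mn$, and not at all otherwise. Hence, for $\beta>0$ and $h\ge1$,
\begin{equation}\label{eq:lag}
\text{the input at lag $h$ moves $n^{1/2-\beta}u_t$ by at most }2M^\beta h^{-\beta}.
\end{equation}

Let $s$ be the sign of $\Omega_0$, with $s=\omega_0$ if $\Omega_0=0$. It is a fair sign. The increments $\omega_t-\omega_{t-Mn}$, $1\le t\le n$, are independent with variance $2$. Kolmogorov's inequality therefore gives
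\[
\PP\Big(\max_{1\le t\le n}|\Omega_t-\Omega_0|>M^{1/4}\Big)\le2M^{-1/2}.
\]
The atoms of $\sqrt n\,\Omega_0$ have spacing $2$ and mass at most $(Mn)^{-1/2}$. So $\PP(|\Omega_0|\le2M^{1/4})\le3M^{-1/4}$. Consequently
\begin{equation}\label{eq:frozen}
\PP(u_1=\dots=u_n=s)\ge1-5M^{-1/4}.
\end{equation}
We take $K=6M^{\beta}$, where $\beta$ is the largest exponent of the class.

\textbf{Step 2 (Class E):} Hiding a variable in the fine structure of the covariate is the idea behind the hardness theorem of \citet{SP}; see also \citet{Kim}. Here we hide it in the conditional autocovariances, so the regression functions stay zero.

Let $(\omega',u',s')$ be an independent copy of $(\omega,u,s)$. Let $\upsilon_t,\upsilon_t'$ be iid uniform on $[-1,1]$. All of these are independent of each other and of $Z$. Let $v:[0,1]\to\{-1,1\}$ be constant on each of $k$ equal cells. Put $\theta=\sqrt c\,n^{1/2-\beta_\ve}$ and $\theta'=\sqrt c\,n^{1/2-\beta_\xi}$, which are at most $1$ for large $n$. Let $P_v$ be the law given by
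\[
X_t=\upsilon_t+\theta u_tv(Z_t),\qquad Y_t=\upsilon_t'+\theta'u_t'v(Z_t).
\]
Both regression functions vanish, because $u_t$ and $u_t'$ are symmetric. By \eqref{eq:lag}, $P_v\in\cN(\Theta)$, with inputs $\eta_t=(\upsilon_t,\omega_t)$ and $\zeta_t=(\upsilon_t',\omega_t')$.

Now draw the $k$ values of $v$ as independent fair signs. Let $b_t=v(Z_t)$ if no earlier observation lies in the cell of $Z_t$, and let $b_t$ be a fresh fair sign otherwise. Then $b_1,\dots,b_n$ are iid fair signs, independent of $(Z,\eta,\zeta)$. By \eqref{eq:frozen}, outside an event of probability at most $10M^{-1/4}+n^2/k$,
\[
(X_t,Y_t)=(\upsilon_t+\theta sb_t,\ \upsilon_t'+\theta's'b_t)\qquad\text{for all }t\le n.
\]
Jointly with $Z$, the right side has law $(Q_++Q_-)/2$, where $Q_\pm$ is the law of the iid sequence $(\upsilon_t+\theta b_t,\ \upsilon_t'\pm\theta'b_t,\ Z_t)$. Under $Q_\pm$ the covariance is $\pm\theta\theta'=\pm cn^{-\gamma}$, so $Q_\pm\in\cA(cn^{-\gamma})$. Choose $k\ge2n^2/\epsilon$. Then
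\[
\min_\pm\E_{Q_\pm}\varphi\le2^{-k}\sum_v\E_{P_v}\varphi+\epsilon,
\]
which proves (a) for class E.

\textbf{Step 3 (Class S):} For $|\vartheta|\le1/2$, let $\mathsf q(\vartheta,\cdot)$ be the quantile function of the density $(1+\vartheta x)/2$ on $[-1,1]$. This density is at least $1/4$, and its distribution function is $1/4$-Lipschitz in $\vartheta$. So $\mathsf q$ is $1$-Lipschitz in $\vartheta$.

Let $b_t$ be iid fair signs and let $\upsilon_t$ be iid uniform on $[0,1]$, independent of each other and of $(\omega,Z)$. Put $\theta=3cn^{1/2-\beta_R}$, which is at most $1/2$ for large $n$. Define
\[
X_t=\mathsf q(\theta u_tb_t,\upsilon_t),\qquad Y_t=b_t.
\]
Since $\E u_t=0$, the conditional density of $X_t$ given $Y_t$ is $1/2$. So $X_t$ is centered and independent of $Y_t$. By \eqref{eq:lag}, this law lies in $\cN(\Theta)$, with inputs $(\upsilon_t,b_t,\omega_t)$.

On the event in \eqref{eq:frozen}, the sample equals $(\mathsf q(\theta sb_t,\upsilon_t),b_t)_{t\le n}$. Given $s$, these pairs are iid and centered, with covariance $s\theta/3=\pm cn^{-\gamma}$. Part (a) follows as in Step 2.

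\textbf{Step 4 (The dGCM Test):} Let $Q\in\cA(cn^{-1/2})$ and $\rho=\E_QR_t$. The $R_t$ are iid and bounded by $4$. Thus $T=N^{-1/2}\sum_{t=L}^n(R_t-\rho)$ satisfies $\E|T|\le4$, and $\E B(R)\le4+\sqrt L|\rho|$. If the test does not reject, then \eqref{eq:qB} gives $\sqrt N|\rho|\le|T|+2B(R)/\alpha+1$. By Markov's inequality, this has probability at most
\[
\frac{5+8/\alpha}{\sqrt N|\rho|}+\frac2\alpha\sqrt{\frac LN}\le\frac{13}{\alpha c}+o(1),
\]
uniformly in $Q$. If $\gamma\le1/2$, then $\cA(cn^{-\gamma})\subseteq\cA(cn^{-1/2})$. By (a), for large $\Theta$ the lower limit of the size on $\cN(\Theta)$ is at least $1-13/(\alpha c)-\epsilon$. Since $c$ and $\epsilon$ are arbitrary, (b) follows.

\subsection{Proof of Theorem~\ref{thm:sieve}}

Fix a coordinate, and regard $f=(f_t(Z_t))_{t\le n}$ and $\ve$ as vectors in $\R^n$. Then $w^f=(I-\Pi)f-\Pi\ve$, which is $\cF$-measurable under (E). The first term has squared length at most $C_0^2K$.

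The Gram--Schmidt procedure gives an orthonormal basis $v_1,\dots,v_K$ of the range of $\Pi$, padded with zero vectors if needed. It is a function of $Z$, hence $\cG$-measurable. By Lemma~\ref{lem:weights},
\[
\E|\Pi\ve|_2^2=\sum_{k=1}^K\E(v_k^\top\ve)^2\le CK\mu_\ve^2.
\]
So $r_f\le C\mu_\ve\sqrt{K/n}$. Symmetrically, $w^g$ is $\cG$-measurable and $r_g\le C\mu_\xi\sqrt{K/n}$. The choice of $\kappa$ in (E) gives $\mu_\ve\mu_\xi\le Cn^{1/2-\kappa}$. Therefore $\sqrt n\,r_{fg}+\mu_\xi r_f+\mu_\ve r_g\le CKn^{-\kappa}$, which proves (a).

For (b), let $\hat\ve=\ve+w^f$. The fit is linear in the response, so the new residual product is $\hat R+\theta_n\hat\ve^2$. By (a), \eqref{eq:U} and the first inequality in \eqref{eq:bias}, both $A(\hat R)$ and $B(\hat R)$ are $O_{\PP}(1)$. Also $r_f\to0$. Since $\hat\ve_t^2\ge\ve_t^2/2-(w_t^f)^2$, the new statistic is at least $c\sqrt N|\theta_n|/4-O_{\PP}(1)$ with probability tending to one.

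Next, $\E B(\ve^2)\le\Theta^2\sqrt L$, and \eqref{eq:l1} gives $\E B((w^f)^2)\le C\sqrt n\,r_f^2$. Hence
\[
B(\hat\ve^2)\le2B(\ve^2)+2B((w^f)^2)=o_{\PP}(\sqrt n).
\]
By \eqref{eq:qB}, the new critical value is $O_{\PP}(1)+o_{\PP}(\sqrt n|\theta_n|)$. This proves (b).

\section{Auxiliary Lemmas}\label{app:lemmas}

Telescoping finite-range approximations is a standard device; see \citet{LXW} and \citet{ZW}. The step specific to this paper is the treatment of case (E) in Lemma~\ref{lem:layers}.

\begin{lemma}\label{lem:range}
Let $q\ge2$, $h\ge1$ and $\cH\supseteq\cZ$. Let $(\omega_t)$ be independent given $\cH$. Suppose each $x_t$ is measurable with respect to $\cH\vee\sigma(\omega_{(t-h,t]})$ and $\E(x_t\mid\cH)=0$. Then
\[
\|x\|_{I,q}\le C_q\,h^{1/2}\Big(\sum_{t\in I}\|x_t\|_q^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Split $I$ into residue classes modulo $h$. Within a class, the $x_t$ are independent and centered given $\cH$, so they are martingale differences. The inequalities of Doob, Burkholder and Minkowski bound the norm of the maximal partial sum of a class by $C_q(\sum\|x_t\|_q^2)^{1/2}$, where the sum is over that class. Add the $h$ classes and apply the Cauchy--Schwarz inequality.
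\end{proof}

\begin{lemma}\label{lem:weights}
Suppose Assumptions~\ref{as:causal}, \ref{as:pred}(i) and~\ref{as:mem} hold. For square-integrable $\cG$-measurable weights $w_t$,
\[
\|w\ve_{\cdot,m}\|_{I,2}\le C\Big(\sum_{h=1}^{|I|}h^{-\beta_\ve}\Big)\Big(\sum_{t\in I}\|w_t\|_2^2\Big)^{1/2}.
\]
The same holds for $\xi$, with exponent $\beta_\xi$ and $\cF$-measurable weights.
\end{lemma}
\begin{proof}
Put $M_{k,t}=\E(\ve_{t,m}\mid\cG,\eta_{(t-2^k,t]})$ for $k\ge0$, and $M_{-1,t}=0$. Let $k_0=\lceil\log_2|I|\rceil$ and $\mathsf w=(\sum_{t\in I}\|w_t\|_2^2)^{1/2}$. By \eqref{eq:ned2},
\[
\|w_t(M_{k,t}-M_{k-1,t})\|_2\le C2^{k(1/2-\beta_\ve)}\|w_t\|_2.
\]
Lemma~\ref{lem:range} with $\cH=\cG$ gives $\|w(M_k-M_{k-1})\|_{I,2}\le C2^{k(1-\beta_\ve)}\mathsf w$. The triangle inequality and \eqref{eq:ned2} give
\[
\|w(\ve_{\cdot,m}-M_{k_0})\|_{I,2}\le\Theta|I|^{1/2-\beta_\ve}\sum_{t\in I}\|w_t\|_2\le\Theta|I|^{1-\beta_\ve}\mathsf w.
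\]
Finally, $\sum_{k=0}^{k_0}2^{k(1-\beta_\ve)}+|I|^{1-\beta_\ve}\le C\sum_{h=1}^{|I|}h^{-\beta_\ve}$.
\end{proof}

\begin{lemma}\label{lem:layers}
Under Assumptions~\ref{as:causal}--\ref{as:joint}, we have $R_t=\sum_{j\ge0}V_{j,t}$, with coordinatewise convergence in $\|\cdot\|_4$. Given $\cZ$, the vector $V_{j,t}$ is a centered function of $e_{(t-2^j,t]}$. For all intervals $I$ and all $m$,
\[
\|V_{j,\cdot,m}\|_{I,4}\le C|I|^{1/2}2^{-j\kappa}.
\]
\end{lemma}
\begin{proof}
We suppress $m$. Under (S), let $V_{j,t}$ be the successive differences of $\E(R_t\mid\cZ,e_{(t-2^j,t]})$, starting from zero. Then $\|V_{j,t}\|_4\le C2^{j(1/2-\beta_R)}$. Lemma~\ref{lem:range} with $\cH=\cZ$ gives the claim, because $\kappa<\beta_R-1$.

Now assume (E). By the choice of $\kappa$, there are $a,b\in(0,1/2)$ with
\[
a\le\beta_\ve-\tfrac12,\qquad b\le\beta_\xi-\tfrac12,\qquad a+b=\tfrac12+\kappa.
\]
Let $\ve_t^{(k)}=\E(\ve_t\mid\cZ,\eta_{(t-2^k,t]})$ for $k\ge0$, and $\ve_t^{(-1)}=0$. Put $x_{k,t}=\ve_t^{(k)}-\ve_t^{(k-1)}$. Define $\xi_t^{(l)}$ and $y_{l,t}$ in the same way from $\xi$ and $\zeta$. By \eqref{eq:ned1}, $\|x_{k,t}\|_8\le C2^{-ka}$ and $\|y_{l,t}\|_8\le C2^{-lb}$.

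The pairs $e_s$ are independent given $\cZ$. Hence $\ve_t^{(k)}=\E(\ve_t\mid\cZ,e_{(t-2^k,t]})$. For the same reason, and by the tower property,
\[
\E(\ve_t^{(k)}\mid\cZ,\zeta)=\E(\ve_t^{(k)}\mid\cZ,\zeta_{(t-2^k,t]})=\E(\ve_t\mid\cZ,\zeta_{(t-2^k,t]})=0.
\]
The last equality holds because $\cZ\vee\sigma(\zeta)\subseteq\cG$.

Given $\cH=\cZ\vee\sigma(\zeta)$, the $\eta_s$ are independent and $y_{l,t}$ is known. So Lemma~\ref{lem:range} applies to the process $x_ky_l$ with $h=2^k$. Conditioning on $\cZ\vee\sigma(\eta)$ instead, it applies with $h=2^l$. Taking the better bound,
\[
\|x_ky_l\|_{I,4}\le C|I|^{1/2}\,2^{(k\wedge l)/2-ka-lb}.
\]
Define $V_j=\sum_{k\vee l=j}x_ky_l$. It is centered and depends only on the stated window. Since $a,b<1/2$,
\[
\|V_j\|_{I,4}\le C|I|^{1/2}\Big(2^{-ja}\sum_{l\le j}2^{l(1/2-b)}+2^{-jb}\sum_{k\le j}2^{k(1/2-a)}\Big)\le C|I|^{1/2}2^{-j\kappa}.
\]
Finally, $\sum_{i\le j}V_{i,t}=\ve_t^{(j)}\xi_t^{(j)}$, which converges to $R_t$ in $\|\cdot\|_4$.
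\end{proof}

The next lemma combines Gaussian smoothing of the norm with the smooth maximum used by \citet{CCK}.

\begin{lemma}\label{lem:smooth}
Let $\delta>0$. Put $K_2=\delta^{-2}(\log n+\sqrt D)$ and $K_3=\delta^{-3}(\log n+\sqrt D)^2$. For each $x\in\R$ there is a smooth function $H_x$ on $(\R^D)^N$, with bounded gradient, such that
\[
1\{\max_s|y_s|_p\ge x+\delta\}\le H_x(y)\le1\{\max_s|y_s|_p>x-2\delta\}.
\]
Moreover, for an absolute constant $C$,
\[
\sum_{s,s'}|\nabla_s\nabla_{s'}H_x|_F\le CK_2,\qquad |\nabla^3H_x[u,v,w]|\le CK_3|u|_*|v|_*|w|_*.
\]
\end{lemma}
\begin{proof}
Let $\mathsf g$ be standard normal in $\R^D$, let $\varrho=\delta/\sqrt D$, and put $\phi(z)=\E|z+\varrho\mathsf g|_p$. Then $0\le\phi(z)-|z|_p\le\delta$. Let $d$ be the gradient of $|\cdot|_p$ at $z+\varrho\mathsf g$. It exists almost surely, and $|d|_2\le1$ because $p\ge2$. Differentiating the Gaussian density gives
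\[
\nabla\phi=\E d,\qquad\nabla^2\phi=\varrho^{-1}\E(d\,\mathsf g^\top),\qquad\nabla^3\phi=\varrho^{-2}\E\{d\otimes(\mathsf g\mathsf g^\top-I)\}.
\]
So $|\nabla\phi|_2\le1$. Bessel's inequality, applied to each coordinate of $d$, gives $|\nabla^2\phi|_F\le\varrho^{-1}$. The Cauchy--Schwarz inequality bounds $\nabla^3\phi$ by $\sqrt2\,\varrho^{-2}$ on Euclidean unit vectors.

Let $\lambda=\delta^{-1}\log n$. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
\Psi(z)=\chi\Big(\delta^{-1}\Big\{\lambda^{-1}\log\sum_se^{\lambda z_s}-x\Big\}\Big),\qquad H_x(y)=\Psi\big((\phi(y_s))_s\big).
\]
The smooth maximum exceeds $\max_sz_s$ by an amount in $[0,\delta]$, which gives the two indicator bounds. For $k\le3$, the absolute values of its $k$-th order partial derivatives sum to at most $C\lambda^{k-1}$. Since $\lambda\ge\delta^{-1}$, those of $\Psi$ sum to at most $C\delta^{-1}\lambda^{k-1}$. The chain rule now bounds the two derivative expressions by $C\delta^{-1}(\lambda+\varrho^{-1})$ and $C\delta^{-1}(\lambda+\varrho^{-1})^2|u|_*|v|_*|w|_*$, as claimed.
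\end{proof}

The last lemma is a crude anti-concentration bound that needs no lower bound on the smallest variance. See \citet{Vij} for related bounds for Gaussian maxima. We use two facts about a standard Gaussian measure $\mathsf P$ and closed convex sets $K,K'$. \citet{Ehrhard} proved that, for $\lambda\in[0,1]$,
\[
\Phi^{-1}\big(\mathsf P(\lambda K+(1-\lambda)K')\big)\ge\lambda\Phi^{-1}(\mathsf P(K))+(1-\lambda)\Phi^{-1}(\mathsf P(K')).
\]
\citet{Royen} proved that $\mathsf P(K\cap K')\ge\mathsf P(K)\mathsf P(K')$ when both sets are symmetric about the origin.

\begin{lemma}\label{lem:spacing}
Let $G_L,\dots,G_n$ be the partial sums of independent centered Gaussian vectors in $\R^D$, with $\sigma^2=\max_m\mathrm{Var}(G_{n,m})>0$. Let $q_v$ be the $v$-quantile of $\max_s|G_s|_p$. For $0<v<v'<1$ we have $q_{v'}-q_v\ge c\sigma/D$, where $c>0$ depends only on $v$ and $v'$.
\end{lemma}
\begin{proof}
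Let $F$ be the distribution function of $\max_s|G_s|_p$. For a standard Brownian motion $\mathsf B$, optional stopping of the martingale $\cos(\pi\mathsf B_t/(2r))e^{\pi^2t/(8r^2)}$ gives $\PP(\sup_{t\le1}|\mathsf B_t|\le r)\ge e^{-\pi^2/(8r^2)}$. Each coordinate of $G$ is distributed as a Brownian motion observed at times not exceeding $\sigma^2$. Since $|z|_p\le\sqrt D|z|_\infty$, Royen's inequality gives the lower bound in
\[
\exp\Big(-\frac{\pi^2D^2\sigma^2}{8x^2}\Big)\le F(x)\le2\Phi(x/\sigma)-1,\qquad x>0.
\]
The upper bound comes from a single coordinate of $G_n$.

By Ehrhard's inequality, $\Phi^{-1}\circ F$ is concave on $(0,\infty)$. It is finite, hence continuous. Thus $F(q_v)=v$ and $F(q_{v'})=v'$, and $x:=q_v\ge\sigma\Phi^{-1}((1+v)/2)$. The lower bound on $F$ and the inequality $\Phi(-z)\le e^{-z^2/2}$ give $\Phi^{-1}(F(x/2))\ge-\pi D\sigma/x$. By concavity,
\[
\frac{\Phi^{-1}(v')-\Phi^{-1}(v)}{q_{v'}-q_v}\le\frac{\Phi^{-1}(v)+\pi D\sigma/x}{x/2}\le\frac{C_vD}{\sigma}.\qedhere
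\]
\end{proof}

\section{Additional Discussions}\label{app:disc}

\subsection{The Memory Factors in the Regression Rates Are Needed}\label{app:rates}

The condition $\mu_\ve r_g\to0$ in \eqref{eq:rates} cannot be relaxed to boundedness. Let $D=1$, $L=o(n)$ and $1/2<\beta<1$. Let $\eta$ and $\xi$ be iid standard normal sequences, independent of each other and of $Z$, and put $\ve_t=\sum_{h\ge1}h^{-\beta}\eta_{t-h+1}$. Then (E) holds with $\beta_\ve=\beta$. Take $w^f=0$ and $w^g_t=K/\mu_\ve$ for a constant $K$. Thus $r_f=r_{fg}=0$, while $r_g\to0$ at a polynomial rate.

Here $\hat R=R+K\ve/\mu_\ve$. In $\sum_{t=L}^n\ve_t$, the coefficient of each $\eta_s$ with $L\le s\le3n/4$ is at least $c\mu_\ve$. So $K\mu_\ve^{-1}N^{-1/2}\sum_{t=L}^n\ve_t$ is Gaussian with standard deviation at least $c'K$. By \eqref{eq:U}, $\E(A+B)(R)\le C$. By Lemma~\ref{lem:weights}, $\E B(K\ve/\mu_\ve)\le CK(L/n)^{1-\beta}\to0$. In view of \eqref{eq:qB}, the lower limit of the rejection probability tends to one as $K\to\infty$.

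\subsection{The Detection Rate Beyond the Thresholds}

When $\gamma<1/2$, the separation $n^{-\gamma}$ in Theorem~\ref{thm:nfl}(a) is the minimax rate for each fixed $\Theta$. In this range all exponents lie in $(1/2,1)$. Expand a centered process with dependence measure $O(h^{-\beta})$ into martingale differences. This bounds its autocovariance at lag $h\ge1$ by
\[
C\sum_{j\ge0}(j\vee1)^{-\beta}(j+h)^{-\beta}\le Ch^{1-2\beta}.
\]
In class E, apply this to $X$ and to $Y$ given $Z$, and multiply the two bounds. In class S, apply it to $R$. In both cases $|\E R_tR_{t+h}|\le Ch^{-2\gamma}$, so $\E(n^{-1}\sum_tR_t)^2\le Cn^{-2\gamma}$.

By Chebyshev's inequality, the test that rejects when $|n^{-1}\sum_tR_t|>C'n^{-\gamma}$ has level $\alpha$ for a suitable $C'$, which depends on $\Theta$. Under iid alternatives the sample mean fluctuates at the smaller scale $n^{-1/2}$. The power of this test therefore tends to one uniformly on $\cA(2C'n^{-\gamma})$.

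\end{document}
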